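# How much promotion can an error-driven phonotactic learner afford? Sharp thresholds for controlling the faithfulness constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The error-driven ranking model of phonotactic learning must promote its faithfulness constraints without promoting them too far. Suppose that $m$ markedness constraints start at height $\Theta>m$ and that promotion is calibrated by a constant $\sigma$. Magri (2014) keeps the faithfulness constraints below $\Theta-m$ under a lower bound on $\sigma$ which always exceeds $m$. He sketches a logarithmic saving for a single faithfulness constraint and leaves the general case open. This paper settles it. With $\rho=(1+\sigma)/(2+\sigma)$, any number of faithfulness constraints stay at or below $\Theta-m$ if $\Theta\rho^{m+1}\ge m$, and this can fail if $\Theta\rho^{m}\le m$. The worst-case threshold for $\sigma$ is thereby confined to an interval shorter than $1/\log(\Theta/m)$. For $\Theta$ superlinear and at most polynomial in $m$, I also determine, up to an additive $o(1)$, the worst-case threshold for actually learning every $\mathcal F$-irrelevant language, in idempotent typologies with $\mathcal F$-discernibility and symmetric candidacy.

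---

Sections 1–2 set up the learning problem and the algorithm. Section 3 reviews the problem of controlling the faithfulness ($\mathcal F$) constraints and summarizes the results. Section 4 bounds the height of these constraints, and sections 5–6 show that the bound is sharp. Section 7 turns from control to learning.

## 1 Learning phonotactics

A grammar in Optimality Theory (OT; Prince and Smolensky, 2004) is a ranking of a finite constraint set. The set contains $m\ge1$ markedness ($\mathcal M$) constraints, which inspect only the surface form. It also contains any number of $\mathcal F$ constraints, which never penalize the mapping of a form to itself. Every form is one of its own candidates. The *language* of a ranking is the set of its optimal surface forms. A phonotactic learner sees forms from a target language $L^*$ and must find a ranking whose language is exactly $L^*$.

Three properties of a typology will be relevant.

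- **$\mathcal F$-discernibility.** Every unfaithful mapping violates some $\mathcal F$ constraint.
- **Symmetric candidacy.** If $y$ is a candidate of $x$, then $x$ is a candidate of $y$.
- **Idempotency.** Every ranking maps each form of its language to itself.

A language is *$\mathcal F$-irrelevant* if there is a partial ranking which leaves all the $\mathcal F$ constraints mutually unordered and whose total refinements all generate that language. An *instance* is a typology with the three properties, together with one of its $\mathcal F$-irrelevant languages. This is the setting of Magri (2013; 2014). The upper bound of section 4 needs none of these assumptions.

## 2 The calibrated EDRA

The *error-driven ranking algorithm* (EDRA) stores a ranking value $\theta_C$ for each constraint $C$ (Boersma, 1998). The $\mathcal F$ constraints start at $0$ and the $\mathcal M$ constraints at $\Theta>m$. A *refinement* of the current values is a ranking obtained by ordering the constraints by value and breaking ties arbitrarily.

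On receiving $y\in L^*$, the algorithm compares the faithful mapping of $y$ with its mapping to some other candidate. The constraints favoring the former are *winner-preferring*, and those favoring the latter are *loser-preferring*. These two sets make up an *elementary ranking condition* (ERC; Prince, 2002). No $\mathcal F$ constraint is ever loser-preferring.

A loser-preferring constraint is *undominated* if its value is at least that of every winner-preferring constraint. Let there be $\ell$ undominated loser-preferring constraints and $w$ winner-preferring ones. If $\ell\ge1$, the algorithm has made an error. It then lowers the former by $1$ and raises the latter by

$$p=\frac{\ell}{w+\sigma},\tag{1}$$

where $\sigma\ge0$ is the *calibration constant* (Magri, 2012).

A *run* results from any sequence of data and any choice of losers. It has *converged* when no ERC from $L^*$ triggers an error. The parameters $(m,\Theta,\sigma)$ are *safe* if, on every instance with $m$ markedness constraints, every converged run ends with values whose refinements all generate $L^*$.

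Logarithms are natural, and throughout I abbreviate

$$a=1+\sigma,\qquad \rho=\frac{a}{a+1},\qquad h=\frac ma,\qquad \Lambda=\log\frac\Theta m .$$

Under $\mathcal F$-discernibility, every run can be continued to convergence, by the counting argument of Magri (2012; 2014). Indeed, every ERC has a winner-preferring $\mathcal F$ constraint, whose value is nonnegative. Hence no $\mathcal M$ constraint falls below $-1$. An update with $w'\le m-1$ winner-preferring $\mathcal M$ constraints lowers the sum of the $\mathcal M$ values by at least $1-w'/(w'+a)\ge a/(m+\sigma)$. There are thus at most $m(\Theta+1)(m+\sigma)/a$ updates.

## 3 The problem of $\mathcal F$-control

### 3.1 What is known

Magri (2013; 2014, Theorem 1) shows that a converged run on an instance learns the target language if every $\mathcal F$ constraint satisfies, at all times, the *$\mathcal F$-control condition*

$$\theta_F\le\Theta-m.\tag{2}$$

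The main result of Magri (2014), his Theorem 2, derives (2) from $\mathcal F$-discernibility and the assumption

$$\sigma\ge\frac{m(\Theta+2)}{\Theta-m}.\tag{3}$$

The right-hand side exceeds $m$, however large $\Theta$ is.

Sections 5–6 of that paper sketch an argument that $\sigma$ of order $m/\log m$ is needed and is enough when $\Theta=m^k$ and there is only one $\mathcal F$ constraint. The case of several $\mathcal F$ constraints is left open. The details of the sketch are deferred to an unpublished manuscript, which I have not seen. I know of no later improvement of (3).

### 3.2 What is proved here

- For any number of $\mathcal F$ constraints, $\theta_F\le\Theta(1-\rho^m)+m/a$ (Theorem A).
- For every $m$ and $\Theta>m$, the threshold for (2) lies in an explicit interval shorter than $1/\Lambda$ (Theorem B). For $\Theta=m^k$ with $k>1$ fixed, it is $m/\Lambda-\tfrac32+o(1)$.
- The additive term $m/a$ in Theorem A is asymptotically exact when $\sqrt m\le a=o(m)$ (Theorem C).
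- If $\Theta/m\to\infty$ and $\Theta$ is polynomially bounded, the threshold for safety is $m/\lambda-\tfrac12+o(1)$, for an explicit $\lambda=\Lambda+\log\Lambda+O(1)$ (Theorem D).

All thresholds refer to the worst case over typologies and over the order of the data.

### 3.3 A typology of examples

One typology supplies all the lower bounds. Its constraints are $M_1,\dots,M_m$ and a single faithfulness constraint $F$. For each pair $X,Y$ of disjoint sets of $\mathcal M$ constraints, it has two forms $y$ and $z$, whose only candidates are $y$ and $z$. The constraints in $X$ assign one violation to $z$, and those in $Y$ assign one violation to $y$. The constraint $F$ assigns one violation to each of the two unfaithful mappings. There are no other violations.

The datum $y$ yields an ERC, written $(X\mid Y)$, with winner-preferring set $X\cup\{F\}$ and loser-preferring set $Y$. Each form has only one competitor, so the way losers are chosen is immaterial.

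Discernibility and symmetry are clear. If a ranking maps one form of a pair to the other, the deciding constraint is a markedness constraint ranked above $F$. That constraint also makes the second form surface faithfully, so the typology is idempotent. Since there is only one $\mathcal F$ constraint, every language is $\mathcal F$-irrelevant.

For $0\le t\le m$, let $L_t$ be the language of the ranking

$$M_1\gg\dots\gg M_t\gg F\gg M_{t+1}\gg\dots\gg M_m .$$

When the target is $L_t$, the ERC $(X\mid Y)$ is available if $Y\subseteq\{M_{t+1},\dots,M_m\}$. It is also available if some member of $X$ has a smaller index than all members of $Y$.

**Lemma 1.** *If a run on $L_t$ ever has $\theta_F>\theta_{M_j}$ for some $j\le t$, then the parameters are not safe.*

*Proof.* Every update promotes $F$, so $\theta_F-\theta_{M_j}$ never decreases. Continue the run to convergence. Every refinement of the final values ranks $F$ above $M_j$. It therefore admits the form $z$ of the pair $X=\{M_j\}$, $Y=\emptyset$, which is not in $L_t$. ∎

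## 4 $\mathcal F$-controlling with any number of $\mathcal F$ constraints

Magri (2014, section 6) bounds the height of the $\mathcal M$ constraints by tracking the sum of the values of every subset of them. I borrow that idea and add two ingredients. One $\mathcal F$ constraint joins the subsets, counted with weight $a$. The subsets containing it also receive a geometric correction.

Fix an arbitrary constraint set and one of its $\mathcal F$ constraints, $F$. Let $U$ consist of $F$ and the $m$ markedness constraints. Give $F$ the mass $\mu(F)=a$ and each markedness constraint the mass $1$. The other $\mathcal F$ constraints will not be tracked. For $A\subseteq U$, let $\mu(A)$ be its total mass and put

$$S(A)=\sum_{C\in A}\mu(C)(\theta_C-\Theta),\qquad Q(A)=\frac{\mu(A)\,(m+a-\mu(A))}{a},$$

$$E(A)=\begin{cases}a\Theta\rho^{|U\setminus A|}&\text{if }F\in A,\\ 0&\text{otherwise.}\end{cases}$$

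Only $S$ changes during a run. I claim that at all times

$$S(A)+E(A)\le Q(A)\qquad\text{for every }A\subseteq U.\tag{4}$$

At the start, $S(A)$ equals $-a\Theta$ if $F\in A$ and $0$ otherwise. Hence $S(A)+E(A)\le0\le Q(A)$.

Now assume (4) for all subsets just before an update, and fix $A$. Let $V$ be the set of winner-preferring constraints inside $A$, and let $R$ be the set of demoted constraints outside $A$. Write $v=\mu(V)$ and $r=|R|=\mu(R)$. If $V$ is empty, $S(A)$ does not increase and there is nothing to prove.

Otherwise $w\ge1$, so that $w+\sigma\ge a$. Moreover $v\le w+\sigma$, because $V$ has at most $w$ members and only $F$ carries the extra mass $\sigma$. The change in $S(A)$ therefore satisfies

$$\Delta S(A)\le\frac{v\ell}{w+\sigma}-(\ell-r)=\frac{vr}{w+\sigma}-(\ell-r)\Big(1-\frac{v}{w+\sigma}\Big)\le\frac{vr}{a}.\tag{5}$$

This settles the case $r=0$. For $r\ge1$, I show that (4) held for $A$ with a margin of $vr/a$. Put

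$$A^+=A\cup R,\qquad A^-=A\setminus V,\qquad \alpha=\frac{v}{v+r},\qquad\beta=\frac{r}{v+r}.$$

Just before the update,

$$\begin{aligned}
S(A)&\overset{(a)}{\le}\alpha S(A^+)+\beta S(A^-),\\
E(A)&\overset{(b)}{\le}\alpha E(A^+)+\beta E(A^-),\\
Q(A)-\frac{vr}{a}&\overset{(c)}{=}\alpha Q(A^+)+\beta Q(A^-).
\end{aligned}\tag{6}$$

In (6a), the right side exceeds the left by $(vS(R)-rS(V))/(v+r)$. The members of $R$ are undominated, so each is at least as high as each member of $V$. Thus $S(R)/r\ge S(V)/v$, as required.

In (6b) there are three cases.

- If $F\notin A$, all three values of $E$ are zero.
- If $F\in A\setminus V$, then $v=|V|$ and the right side is $(\alpha\rho^{-r}+\beta\rho^{v})E(A)$. By the weighted inequality of arithmetic and geometric means, the factor is at least $\rho^{-\alpha r+\beta v}=1$.
- If $F\in V$, then $v\ge a$ and the right side is $\alpha\rho^{-r}E(A)$. Here $\alpha\rho^{-r}\ge\alpha(1+r/a)\ge\alpha(1+r/v)=1$.

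In (6c), $Q$ is a quadratic function of the mass with leading coefficient $-1/a$. The masses of $A^+$ and $A^-$ differ from that of $A$ by $r$ and $-v$. The identity follows from $\alpha r-\beta v=0$ and $\alpha r^2+\beta v^2=vr$.

Adding (6a) and (6b), applying (4) to $A^+$ and $A^-$, and then using (6c) gives

$$S(A)+E(A)\le Q(A)-\frac{vr}{a}$$

before the update. By (5), the inequality (4) holds for $A$ after the update. This completes the induction.

For $A=\{F\}$, the invariant reads $a(\theta_F-\Theta)+a\Theta\rho^m\le m$. Since $F$ was arbitrary, this proves the main bound.

**Theorem A.** *Consider any run of the EDRA, on any language of any typology with $m$ markedness constraints, and with any $\sigma\ge0$. At all times, every faithfulness constraint $F$ satisfies*

$$\boxed{\ \theta_F\le\Theta\left(1-\Big(\frac{1+\sigma}{2+\sigma}\Big)^{m}\right)+\frac{m}{1+\sigma}\ }\tag{7}$$

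*The same holds if the promotion amounts are arbitrary numbers between $0$ and $\ell/(w+\sigma)$.* ∎

The last sentence holds because the promotion amount enters the proof only through the upper bound (5). As a by-product, the choice $A=\{M\}$ gives $\theta_M\le\Theta+1+(m-1)/a$ for every markedness constraint. For $\sigma>0$ and $m>1$, this sharpens the bound $\Theta+m$ of Magri (2014, section 6).

## 5 The threshold for $\mathcal F$-control

The matching lower bound comes from the diagonal run of Magri (2014, section 5), which I restate with rounding taken into account. In the typology of section 3.3, feed the ERC $(\emptyset\mid\{M\})$ until it triggers no error. Each update lowers $M$ by $1$ and raises $F$ by $1/a$, so $a\theta_F+\theta_M$ is conserved. At the end, $F$ is strictly above $M$. Hence

$$\theta_F^{\rm after}>\rho\,\theta_F^{\rm before}+(1-\rho)\,\theta_M^{\rm before},$$

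even if no update took place.

For a target $L_t$ with $t<m$, the *diagonal phase* does this for $M_m,M_{m-1},\dots,M_{t+1}$ in turn. If $M_j$ enters the phase with value $x_j$, then $F$ leaves it with

$$\theta_F>\sum_{j=t+1}^m(1-\rho)\rho^{\,j-t-1}x_j.\tag{8}$$

The same geometric weights, with $\rho=1/2$, describe optimal water transport on a complete graph (Häggström and Hirscher, 2015, Example 3.3). In that problem the levels never overshoot one another. In the EDRA they do, and the term $Q$ in (4) is what absorbs the overshoots.

Starting from the initial values with $t=0$, (8) gives $\theta_F>\Theta(1-\rho^m)$. So (2) fails when $\Theta\rho^m\le m$. Conversely, (7) implies (2) when $\Theta\rho^m\ge m+m/a$. Since $1+1/a=1/\rho$, this last condition says $\Theta\rho^{m+1}\ge m$.

For real $n>0$, the inequality $\Theta\rho^n\ge m$ is equivalent to $\sigma\ge s(n)$, where

$$s(n)=\frac{1}{(\Theta/m)^{1/n}-1}-1 .$$

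With $x=\Lambda/n$,

$$s'(n)=\frac1\Lambda\Big(\frac{x/2}{\sinh(x/2)}\Big)^2<\frac1\Lambda,\qquad 0<\frac1{e^x-1}-\frac1x+\frac12<\frac x{12}.$$

These observations give the following result.

**Theorem B.** *Let $\Theta>m\ge1$ and $\sigma\ge0$.*

1. *If $\sigma\ge s(m+1)$, the $\mathcal F$-control condition (2) holds in every run on every typology with $m$ markedness constraints.*
2. *If $\sigma\le s(m)$, it fails in some run on an instance with one faithfulness constraint.*

*The two bounds satisfy*

$$\frac m\Lambda-\frac32<s(m)<s(m+1)<\frac m\Lambda-\frac32+\frac1\Lambda+\frac{\Lambda}{12m},\qquad s(m+1)-s(m)<\frac1\Lambda.\qquad∎$$

This improves on (3) for all $m$ and $\Theta$. Indeed, $\Lambda\ge2(\Theta-m)/(\Theta+m)$, and so

$$s(m+1)<\frac{(m+1)(\Theta+m)}{2(\Theta-m)}-1<\frac{m(\Theta+2)}{\Theta-m}.$$

For example, take $m=100$ and $\Theta=10^4$. Then (3) requires $\sigma>101$. Theorem B guarantees control for $\sigma\ge20.44$ and refutes it for $\sigma\le20.21$.

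For $\Theta=m^k$ with $k>1$ fixed, the threshold is

$$\frac{m}{(k-1)\log m}-\frac32+o(1).$$

Equation (16) of Magri (2014) has $k$ in place of $k-1$ for the diagonal case. The order of growth stated there is right, but that value of $\sigma$ is too small for (2).

## 6 Climbing above the diagonal

The term $h=m/a$ in (7) is a real feature of the algorithm. One update can lift a small group of $\mathcal M$ constraints by almost $h$, while lowering the others by only $1$. The lifted constraints can then pass their gain on to $F$.

All estimates in this section are taken along an arbitrary sequence of parameters with

$$m\to\infty,\qquad a\ge\sqrt m,\qquad h\to\infty,\qquad\Theta>m.\tag{9}$$

In particular $h\le\sqrt m\le a$. The target is $L_t$, where either $t=0$ or $a\le t\le2a$. The second option is for use in section 7. Put

$$q=\lceil h^{1/2}\rceil,\qquad u=\lceil ah^{-1/4}\rceil,\qquad n=q+qu.$$

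Then $q=o(h)$, $u=o(a)$, $n/a\to\infty$ and $n=o(m)$. In particular $q<t<n<m$ for large $m$ when $t>0$. Divide $M_{q+1},\dots,M_n$ into $q$ consecutive *blocks* $K_1,\dots,K_q$ of size $u$.

The *lifting phase* feeds, once each and for $i=1,\dots,q$, the ERC

$$\big(K_i\ \big|\ \{M_j:j>q+iu\}\big).$$

These ERCs are available by section 3.3. Just before the $i$th of them, the block $K_i$ and all the loser-preferring constraints stand at $\Theta-i+1$. Each promotion is at most $h$, so $\theta_F\le qh$. This is below $\Theta-q$ for large $m$, since $q(h+1)=O(m^{3/4})$. Hence all the loser-preferring constraints are undominated, and the promotion amount is

$$\frac{m-q-iu}{u+a}\in\big[(1-o(1))h,\ h\big].$$

After the phase, $M_1,\dots,M_q$ stand at $\Theta$, and $M_{n+1},\dots,M_m$ stand at $\Theta-q$. The members of each block are tied. Since $q=o(h)$,

$$\Theta+(1-o(1))h\le\theta_{M_j}\le\Theta+h\qquad\text{uniformly for }q<j\le n.\tag{10}$$

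Next run the diagonal phase. The weights in (8) sum to $1-\rho^{m-t}$. Those of the block constraints sum to

$$\rho^{\max(q-t,0)}-\rho^{\,n-t}=1-o(1),$$

because $q/a\to0$ and $(n-t)/a\to\infty$. All other markedness constraints stand at $\Theta-q$ or higher. Therefore

$$\theta_F\ge\Theta(1-\rho^{m-t})+h-o(h).\tag{11}$$

The case $t=0$ matches Theorem A.

**Theorem C.** *Under (9), the supremum of the heights reached by faithfulness constraints, over all runs on typologies with $m$ markedness constraints, is*

$$\Theta(1-\rho^m)+(1+o(1))\frac{m}{1+\sigma}.$$

*Instances with one faithfulness constraint already attain this asymptotic value.* ∎

## 7 From $\mathcal F$-control to learning

Condition (2) is only sufficient for learning, so Theorem B does not say when the learner goes wrong. This section answers that question. The answer involves the constant

$$\kappa=(1+\sqrt2)\,e^{-\sqrt2}\approx0.587 .$$

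### 7.1 A sufficient condition for safety

Consider any instance, and a partial ranking which witnesses its $\mathcal F$-irrelevance. Let $T$ be the set of $\mathcal M$ constraints which this partial ranking places above some $\mathcal F$ constraint. By transitivity, a constraint above a member of $T$ is itself in $T$, since no two $\mathcal F$ constraints are ordered. So $L^*$ is generated by a total ranking $R^*$ which lists first $T=\{M_1\gg\dots\gg M_t\}$, then all the $\mathcal F$ constraints, then the rest.

The next lemma is essentially the restrictiveness result of Magri (2013). I prove it in the form needed here.

**Lemma 2.** *If a converged run ends with every member of $T$ strictly above every $\mathcal F$ constraint, then every refinement $R$ of the final values generates $L^*$.*

*Proof.* By convergence, $R$ maps each form of $L^*$ to itself. Now let $x\notin L^*$. The ranking $R^*$ maps $x$ to some $y\in L^*$. The constraint which decides for $y$ against $x$ is a markedness constraint. By discernibility it outranks an $\mathcal F$ constraint, so it belongs to $T$.

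Let $M$ be the highest markedness constraint in $R$ which distinguishes $x$ from $y$. By the preceding paragraph, $M$ outranks all $\mathcal F$ constraints in $R$. By symmetry $x$ is a candidate of $y$, and $R$ maps $y$ to itself, so $M$ prefers $y$. Then $y$ also beats $x$ under $R$ when the underlying form is $x$. By idempotency, $x$ is not in the language of $R$. ∎

The members of $T$ cannot sink far. The argument of Tesar and Smolensky (1998) shows that at all times

$$\theta_{M_j}\ge\Theta-(j-1)\qquad(1\le j\le t).\tag{12}$$

Indeed, by idempotency, an ERC in which $M_j$ is loser-preferring has a winner-preferring $M_i$ with $i<j$. If $M_j$ is demoted, it was at least as high as $M_i$. By induction on time, it was thus at least $\Theta-(j-2)$.

Apply (4) to $A=T\cup\{F\}$, for any faithfulness constraint $F$. By (12), the members of $T$ contribute at least $-t(t-1)/2$ to $S(A)$. Hence

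$$\theta_F\le\Theta-\Theta\rho^{m-t}+\frac{t(t-1)}{2a}+\frac{(t+a)(m-t)}{a^2}.$$

Comparing this with (12) and using Lemma 2 gives a criterion valid for all parameters.

**Lemma 3.** *The parameters are safe if*

$$\Theta\rho^{m-t}>t-1+\frac{t(t-1)}{2a}+\frac{(t+a)(m-t)}{a^2}\qquad\text{for all }1\le t\le m.\tag{13}$$

*If (13) holds for some $\sigma$, it holds for all larger $\sigma$.* ∎

The second statement holds because the left side is nondecreasing in $a$ and the right side is nonincreasing.

### 7.2 The condition is asymptotically necessary

**Lemma 4.** *Fix $\varepsilon>0$. Suppose that $m\to\infty$, $a/\sqrt m\to\infty$, $h\to\infty$ and $\Theta>m$. Then, for large $m$:*

1. *if $\Theta\rho^m\ge\kappa(a+h)+\varepsilon h$, condition (13) holds;*
2. *if $\Theta\rho^m\le\kappa(a+h)-\varepsilon h$, the parameters are not safe.*

*Proof of 1.* Put $b=a+1$ and $x=t/b$, so that $\rho^t\le e^{-x}$. The right side of (13) is at most $t+t^2/(2a)+(1+t/a)h$. Multiplied by $\rho^t$, it is therefore at most

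$$\frac ba\big[b\,\varphi(x)+h\,\psi(x)\big],\qquad\varphi(x)=\Big(x+\frac{x^2}2\Big)e^{-x},\qquad\psi(x)=(1+x)e^{-x}.$$

The bracket has derivative $e^{-x}[b(1-x^2/2)-hx]$. Since $h/b\to0$, its maximizer on $x\ge0$ tends to $\sqrt2$. Moreover $\varphi(x)\le\varphi(\sqrt2)=\kappa$ and $\psi(\sqrt2)=\kappa$. The displayed quantity is thus at most $\kappa(a+h)+o(h)$, uniformly in $t$. This gives (13).

*Proof of 2.* Take $t=\lceil\sqrt2\,a\rceil$ and the target $L_t$. Run the lifting phase and the diagonal phase of section 6. The diagonal phase does not move $M_1,\dots,M_t$. Then run a *cascade* with stages $j=1,\dots,t-1$. Stage $j$ feeds the ERC

$$\big(\{M_j\}\ \big|\ \{M_{j+1},\dots,M_t\}\big)$$

until it triggers no error. By Lemma 1, it suffices to show that $F$ overtakes one of $M_1,\dots,M_t$ at some point. Suppose that it never does.

An update in stage $j$ then demotes exactly those $M_i$, $j<i\le t$, which are at least as high as $M_j$. It promotes $M_j$ and $F$ by $\ell/(a+1)\le2$. Within the cascade, a constraint can only be demoted before its own stage.

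*The first $q$ stages undo the lift.* Let $j\le q$, so that $M_j$ begins its stage at $\Theta$ or lower. Suppose that $M_i$, $j<i\le t$, begins the stage at $\Theta+y$ or lower, with $y\ge0$, and is demoted $d$ times during it. These demotions happen in the first $d$ updates, because a constraint which is below $M_j$ stays below it. After those updates $M_i$ is below $M_j$, which is at most $\Theta+2d$. So $M_i$ ends the stage at most at

$$\Theta+\min(y-d,\,2d)\le\Theta+\tfrac23y .$$

By (10), after stage $q$ all of $M_{q+1},\dots,M_t$ are at most $\Theta+(2/3)^qh$. For large $m$, this is at most $\Theta+1$.

*The remaining stages descend at almost unit speed.* For $q<j\le t$, consider the moment just after stage $j-1$. Let $v_j$ be the value of $M_j$ at that moment, and $Y_j$ the largest value among $M_j,\dots,M_t$. Put $Z_j=\max(Y_j,v_j+1)$, so that $Z_{q+1}\le\Theta+2$.

Let $j<t$, and suppose first that $M_j$ and $M_{j+1}$ lie in the same block. They have been treated alike so far and are tied. Stage $j$ thus has a first update, which demotes every $M_i$ with $j<i\le t$ and value at least $v_j$. Hence

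$$v_{j+1}\le v_j-1,\qquad Y_{j+1}\le\max(Y_j-1,v_j),$$

and so $Z_{j+1}\le Z_j-1$. If instead they lie in different blocks, which happens at most $q$ times, then $Z_{j+1}\le Y_j+1\le Z_j+1$. It follows that

$$v_j\le Z_j-1\le\Theta-j+3q+2\qquad(q<j\le t).\tag{14}$$

*The descent pushes $F$ up.* By (10) and (14), each $M_j$ with $q<j\le t$ is demoted at least $j+h-o(h)$ times in the cascade. Since $q^2=O(h)$, the total number of demotions is at least $t^2/2+th-o(th)$. Each demotion contributes $1/(a+1)$ to the value of $F$. Combine this with (11), and with (14) for $j=t$. At the end of the cascade,

$$\theta_F-\theta_{M_t}\ge t+\frac{t^2}{2a}+\Big(1+\frac ta\Big)h-\Theta\rho^{m-t}-o(h).\tag{15}$$

As $t=\sqrt2\,a+O(1)$, the first three terms on the right sum to $(1+\sqrt2)(a+h)+O(1)$. Also $\rho^{-t}=e^{\sqrt2}(1+O(1/a))$, so the hypothesis gives

$$\Theta\rho^{m-t}\le(1+\sqrt2)(a+h)-e^{\sqrt2}\varepsilon h+O(1).$$

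The right side of (15) is therefore positive for large $m$, a contradiction. ∎

### 7.3 The threshold for learning

Assume now that $\Theta/m\to\infty$ and that $\Theta\le m^k$ for a fixed $k$. For large $m$, let $\lambda>1$ be the solution of

$$\lambda e^{-\lambda}=\frac{\kappa m}{\Theta}.\tag{16}$$

Then $\lambda=\Lambda+\log\Lambda-\log\kappa+o(1)$. In particular $\lambda\to\infty$ and $\lambda=O(\log m)$.

Put $a_0=m/\lambda$ and $G(a)=\Theta\rho^m/(\kappa a)$. The logarithmic derivative of $G$ is $m/(a(a+1))-1/a$, so $G$ increases for $a<m-1$. By (16), $\Theta e^{-\lambda}=\kappa a_0$. For $a=a_0+\delta$ with $\delta$ fixed, Taylor expansion gives

$$\log G(a)=\lambda-m\log\Big(1+\frac1a\Big)-\log\frac a{a_0}=\Big(\delta+\frac12+o(1)\Big)\frac m{a^2}.$$

Since $m/a^2\to0$, this means

$$\Theta\rho^m=\kappa a+\kappa\Big(\delta+\frac12+o(1)\Big)h.\tag{17}$$

Fix $0<\varepsilon<1$. At $a=a_0+\frac12+\varepsilon$, equation (17) and the first part of Lemma 4 give (13). By Lemma 3, this value of $a$ and all larger ones are safe.

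At $a_1=a_0+\frac12-\varepsilon$, equation (17) gives $G(a_1)\le1+(1-\varepsilon/2)m/a_1^2$ for large $m$. For $m^{2/3}\le a\le a_1$, monotonicity then yields $G(a)\le1+(1-\varepsilon/2)m/a^2$. Equivalently,

$$\Theta\rho^m\le\kappa(a+h)-\tfrac12\kappa\varepsilon h .$$

Every sequence of values of $a$ in this range meets the assumptions of Lemma 4. Hence, for large $m$, none of these values is safe.

Finally, let $1\le a<m^{2/3}$. Then $\Theta\rho^{m-2}<1$ for large $m$. On the target $L_2$, the diagonal phase alone gives $\theta_F>\Theta-1$, by (8). If $F$ is not yet above $M_2$, the ERC $(\{M_1\}\mid\{M_2\})$ triggers an update which lowers $M_2$ to $\Theta-1$. By Lemma 1, these values are not safe either. Recalling that $\sigma=a-1$, I obtain the last result.

**Theorem D.** *Suppose that $\Theta/m\to\infty$ and that $\Theta$ is bounded by a polynomial in $m$. Define $\lambda$ by (16). For every $\varepsilon>0$ and all sufficiently large $m$, the following hold.*

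1. *If $\sigma\ge m/\lambda-\frac12+\varepsilon$, every converged run on every instance with $m$ markedness constraints learns exactly the target language.*
2. *If $0\le\sigma\le m/\lambda-\frac12-\varepsilon$, some run on an instance with $m$ markedness constraints and one faithfulness constraint converges to a language strictly larger than the target.* ∎

In this regime, the thresholds of Theorems B and D have ratio tending to $1$. Their difference is asymptotic to $m\log\Lambda/\Lambda^2$, which is unbounded. The $\mathcal F$-control condition thus asks for more than learning requires, but only in the second-order term. The leading term $m/\log(\Theta/m)$ is forced by the learning problem itself, and it suffices for any number of faithfulness constraints.
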